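# Sharp Bounds for the Mean and the Variance of the Error in Large Covariance Matrices

Claude

*Autonomous unpublished manuscript*

This note sharpens the bounds of Böttcher and Wenzel for the spectral norm of the error in a covariance matrix caused by weighted i.i.d. noise with a finite fourth moment. For weight matrices of rank one we approximate the norm by a deterministic quantity, for every data matrix, with a mean square error of optimal worst-case order. For arbitrary weights we obtain the asymptotically best bound for the mean in terms of the norm of the data and the largest weight and, for symmetric noise with $p>4$ moments, a variance bound with the optimal exponent.

## 1 Introduction

For $A\in\mathbf R^{m\times n}$ put $\mathrm{Co}(A)=A^\top A/m$. Adding a random matrix $X$ to $A$ changes $\mathrm{Co}(A)$ by
$$\Delta=\frac1m\left(A^\top X+X^\top A+X^\top X\right).$$
We take $X=Z\circ S=(z_{ij}\sigma_{ij})$ with given $\sigma_{ij}\ge0$. The $z_{ij}$ are independent copies of a variable $z$ with $Ez=0$, $Ez^2=1$, and $\kappa:=Ez^4<\infty$. Throughout, $N=m+n$, $\|\cdot\|$ is the spectral norm, and $C$ denotes constants that depend only on an upper bound for $\kappa$.

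Böttcher and Wenzel [5, Theorem 3.1] showed that if $z$ is symmetric, $n$ is large, and $m/n$ is close to $y$, then
$$E\|\Delta\|\le(1+\varepsilon)\frac{1+\sqrt y}{y}\|S\|\left(\|S\|(1+\sqrt y)+\frac{2\|A\|}{\sqrt n}\right),\tag{1}$$
$$\operatorname{Var}\|\Delta\|\le3(1+\varepsilon)\frac{(1+\sqrt y)^2}{y^2}\|S\|^2\left(\|S\|^2(1+\sqrt y)^2+\frac{2\|A\|^2}{n}\right).\tag{2}$$
For $X=ZD$ with diagonal $D$ they replace $\|S\|$ by $\|D\|$. Since (2) is a bound for the second moment, it does not detect any concentration.

Let $D_1,D_2$ be nonnegative diagonal matrices. Call $\mu$ *feasible* if, for some $\phi,\psi$, the matrix
$$G=\begin{pmatrix}I-\phi D_1^2&-A\\-A^\top&A^\top A+\mu I-\psi D_2^2\end{pmatrix}^{-1}$$
exists, is positive definite, and satisfies $\operatorname{tr}D_2^2G_{22}<\phi$ and $\operatorname{tr}D_1^2G_{11}<\psi$. Let $\Lambda=\Lambda(A,D_1,D_2)\ge0$ be the infimum of the feasible $\mu$. With $\sigma=\|D_1\|\|D_2\|$, put
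$$B=\frac{N\sigma^2(\|A\|^2+N\sigma^2)}{m^2},\qquad \omega=E\left[z^4\min\left(1,\frac{z^2}{N}\right)\right].$$
We prove that if $X=D_1ZD_2$, then for all $m,n,A$,
$$E\left(\|\Delta\|-\frac{\Lambda}{m}\right)^2\le CB\omega.\tag{3}$$
Here $B$ has the order of the bound (2), with $\sigma$ in place of $\|S\|$. The gain $\omega$ tends to zero as $N\to\infty$, and $\omega\le N^{2-p/2}E|z|^p$ for $4\le p\le6$.

For arbitrary $S$ with $\sigma_{ij}\le\sigma$ we get $E\|\Delta\|\le\Lambda_*/m+C\sqrt{B\omega}$. The number $\Lambda_*$ is the value of $\Lambda$ for constant weights $\sigma$ and a matrix whose singular values all equal $\|A\|$, so by (3) it is asymptotically attained. For $m\ge n$,
$$\Lambda_*=\inf_{t>0}\left[\sigma^2(1+t)\left(m+\frac nt\right)+t(2+t)\|A\|^2\right].\tag{4}$$
For instance, if $m=n$, $\|A\|=\sqrt n$, and $X=Z$, then [5] gives the asymptotic bound $8$, while the best bound is $23/4$.

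Now let $m\asymp n$, $\sigma=1$, $\|A\|=O(\sqrt n)$, and $E|z|^p<\infty$. Then (2) is at best $O(1)$, whereas our bounds for $\operatorname{Var}\|\Delta\|$ are as follows.

| | $p=4$ | $p>4$ |
|---|---|---|
| $S$ of rank one | $o(1)$ | $O(n^{2-p/2}+n^{-1})$ |
| $S$ arbitrary, $z$ symmetric | $o(1)$ | $O(n^{2/(p-2)-1}\log^4n)$ |

None of these exponents can be lowered. We do not determine the power of the logarithm, and for arbitrary $S$ we give no two-sided approximation like (3).

The definition of $\Lambda$ is an instance of Lehner's formula for the spectral edge of a free operator [11]; see also [12]. That such edges describe random matrices to leading order is known from Bandeira, Boedihardjo, and van Handel [1], Bandeira, Cipolloni, Schröder, and van Handel [2], and Brailovskaya and van Handel [7]. Those works allow far more general covariances. In the regime above they give errors of order $n^{-1/4}$ for Gaussian and $n^{-1/6}$ for bounded entries, up to logarithms. The recent one-sided refinements [3, 15] also lose a power of $n$. In contrast, (3) gives the optimal error $n^{-1/2}$, without logarithms, under six moments.

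Finer fluctuations of $\|A+Z\|$ are known when the spectral edge is regular [10, 16], but we assume nothing about the spectrum of $A$. For arbitrary $S$, the classical Efron–Stein argument yields the variance bound $n^{4/p-1}$, which our bound improves for every $p>4$.

The proof of (3) reveals $Z$ one row or column at a time and follows a resolvent. This idea comes from the barrier method of Batson, Spielman, and Srivastava [4], randomized by Srivastava and Vershynin [13] and used at the Marchenko–Pastur edges by Chafaï and Tikhomirov [8]. Our functional $\Phi$ below is a variant of the dual form of Lehner's formula, for which see [9]. The point to be proved is that a suitably normalized distance to the edge drifts *away from zero, whichever its sign*.

## 2 Deterministic Matrix Plus Random Matrix

Write $\nu_p=E|z|^p$, and let $\zeta$ be a vector of independent copies of $z$. We use the following standard facts; see [6] and [14].

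* For $2\le p\le5$, the Marcinkiewicz–Zygmund and Burkholder inequalities give $E\|F\zeta\|^p\le C\nu_p\|F\|_{\mathsf F}^p$ and $E|\sum_{i\ne j}F_{ij}\zeta_i\zeta_j|^p\le C\nu_p^2\|F\|_{\mathsf F}^p$. Also $\operatorname{Var}(\zeta^\top F\zeta)\le C\|F\|_{\mathsf F}^2$.
* (Rosenthal.) For independent centered $Y_j$ and $2\le q\le 6$, $E|\sum Y_j|^q\le C(\sum EY_j^2)^{q/2}+C\sum E|Y_j|^q$. For independent $Y_j\ge0$, $E(\sum Y_j)^q\le C(\sum EY_j)^q+C\sum EY_j^q$.
* (Talagrand.) A convex 1-Lipschitz function of independent variables bounded by $b$ deviates from its median by more than $t$ with probability at most $4e^{-t^2/(16b^2)}$.
* (Matrix Bernstein.) If $Y_j$ are independent centered symmetric $d\times d$ matrices with $\|Y_j\|\le b$ and $\|\sum EY_j^2\|\le v$, then $\mathbb P(\|\sum Y_j\|\ge t)\le2d\exp(-t^2/(2v+2bt/3))$.

Consider symmetric matrices $L$ partitioned into blocks of sizes $k$ and $l$, and let $P,Q$ be the two coordinate projections. For a $k\times l$ matrix $Z$ put $\widehat Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. For a square matrix $K$ put $x=\|PK\|_{\mathsf F}$, $y=\|QK\|_{\mathsf F}$, and
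$$\Phi_L(K)=\operatorname{tr}K^\top LK-2y\operatorname{tr}PK-2x\operatorname{tr}QK,\qquad s(L)=\inf_{xy>0}\frac{\Phi_L(K)}{2xy}.$$
If one of the diagonal blocks of $L$ is not positive definite, we set $s(L)=-\infty$ instead.

The function $s$ is monotone in $L$, and $s(L+hI)\ge s(L)+h$ for $h\ge0$. A *rescaling* $L\mapsto TLT$, with $T=\beta P+\beta^{-1}Q$ and $\beta>0$, changes neither $s(L)$ nor $\widehat Z$.

**Lemma 2.1** (a) *Suppose $R=(L-\phi P-\psi Q)^{-1}>0$, and define the slacks $s_1=\phi-\operatorname{tr}QR$ and $s_2=\psi-\operatorname{tr}PR$. Then*
$$\Phi_L(K)=\|R^{-1/2}(K-R(yP+xQ))\|_{\mathsf F}^2+s_1x^2+s_2y^2.\tag{5}$$
*In particular, $s(L)\ge\sqrt{s_1s_2}$ if $s_1,s_2\ge0$.*

(b) *If both diagonal blocks of $L$ are positive definite, then after a rescaling there are $\phi,\psi$ such that $R>0$, $s_1=s_2=s(L)$, and $\operatorname{tr}PR^2=\operatorname{tr}QR^2=1$.*

*Proof.* Expanding the square gives (a). In (b), $\Phi_L$ is coercive on $\{xy=1\}$, so a minimizer $K$ exists. After rescaling, $x=y=1$. The gradient of $\Phi_L-2s(L)xy$ vanishes at $K$, which means that
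$$(L-\phi P-\psi Q)K=I,\qquad\phi=\operatorname{tr}QK+s(L),\quad\psi=\operatorname{tr}PK+s(L).$$
Hence $K$ is symmetric and invertible. For orthogonal $O$, replacing $K$ by $KO$ preserves $x$, $y$, and $\operatorname{tr}K^\top LK$. Thus $\operatorname{tr}KO\le\operatorname{tr}K$ for all $O$, which forces $K>0$. Take $R=K$. □

Up to and including Proposition 2.4, $z$ is assumed to be bounded. For $k,t\ge1$ put $u=\max(t,\sqrt k)$ and
$$\Gamma_k(t)=\min(u^{-4},\nu_6u^{-5})+u^{-2}E\left[z^4\min\left(1,\frac{z^2}{tu}\right)^4\right].$$

**Lemma 2.2** *Let $\|F\|_{\mathsf F}\le1$. Then $\mathbb P(\|F\zeta\|>u/8)\le C\Gamma_k(t)$. If also $0\le F\le I/t$, then $\mathbb P(\zeta^\top F\zeta-\operatorname{tr}F>u/4)\le C\Gamma_k(t)$. Moreover,*
$$\sum_{k\le N}\int_1^\infty t^{q-1}\Gamma_k(t)\,dt\le\begin{cases}C\nu_5,&q=1,\\C\nu_6,&q=2,\\C(N\nu_6+\nu_8),&q=4.\end{cases}\tag{6}$$

*Proof.* Markov's inequality with $p=4$ and $p=5$, together with $\nu_5\le\nu_5^2\le\kappa\nu_6$, handles $\|F\zeta\|$ and the off-diagonal part of $\zeta^\top F\zeta$.

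For the diagonal part put $Y_j=\min(F_{jj}\zeta_j^2/u,1)$. Then $\sum EY_j^2\le\kappa u^{-2}$, and $\sum EY_j^6$ is at most the second term of $\Gamma_k(t)$. Some $Y_j$ equals $1$ with probability at most $\sum EY_j^6$. Otherwise $\sum F_{jj}(\zeta_j^2-1)\le u\sum(Y_j-EY_j)$, and Rosenthal's inequality with exponent $6$ applies.

The first term of $\Gamma_k$ contributes at most $C$, $C\nu_6$, and $C\sqrt N\nu_6$ to (6) in the three cases. For $\gamma\in\{1/4,4\}$ we have $\sum_ku^{-2}(z^2/(tu))^\gamma\le C(|z|/t)^{2\gamma}$. Using $\gamma=1/4$ for $t\le|z|$ and $\gamma=4$ for $t>|z|$, we see that the second term contributes at most $C\nu_{4+q}$. □

We now reveal one row. Let $e$ be a coordinate vector of the first block, and let $\zeta$ have independent copies of $z$ in the second block and zeros in the first. Denote by $L'$ the Schur complement of $L-e\zeta^\top-\zeta e^\top$ with respect to its $(e,e)$ entry. With $s=s(L)$, the movement of $s$ toward zero is
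$$\xi=s-\max(s(L'),0)\quad\text{if }s>0,\qquad\xi=s(L')-s\quad\text{if }s<0.$$

**Lemma 2.3** *There are $U,k_0$, depending only on an upper bound for $\kappa$, with the following property. If $k\ge\max(l,k_0)$ and $U\le|s|<\infty$, then $e$ can be chosen so that*
$$Ee^{\min(\xi,10)}\le1,\qquad\mathbb P(\xi>9+t)\le C\Gamma_k(t)\quad(t\ge1).$$

*Proof.* Rescale as in Lemma 2.1(b). Choose $e$ with $\epsilon:=\|Re\|\le k^{-1/2}$, and put $\theta=\operatorname{tr}R^3$ and $\Pi=I-ee^\top$. Then
$$\|R\|\le\sqrt2,\qquad\operatorname{tr}PR,\ \operatorname{tr}QR\le\sqrt k\le1/\epsilon,\qquad\epsilon\le\theta\le3.\tag{7}$$
The bound $\epsilon\le\theta$ follows from $1=(\operatorname{tr}PR^2)^2\le\operatorname{tr}PR\cdot\operatorname{tr}PR^3$. We take $U\ge10$ and $k_0\ge U^4$, so that $\epsilon U^2\le1$. No constant $C$ below depends on $U$.

*Step 1: the update.* This step applies to any $R$ as in Lemma 2.1(a) and any real $v$. Put
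$$g=Re,\quad f=R\zeta,\quad r=e^\top g,\quad b=e^\top f,\quad q=\zeta^\top f-\operatorname{tr}QR,\quad d=(1-b)^2-r(q-v),$$
$$M=R^{-1}-e\zeta^\top-\zeta e^\top+(\operatorname{tr}QR+v)ee^\top=(I-ef^\top)R^{-1}(I-fe^\top)-(q-v)ee^\top.$$
If $|b|<1$ and $d>0$, then $M>0$, and the Sherman–Morrison formula gives
$$M^{-1}=R+\frac{(1-b)(gf^\top+fg^\top)+rff^\top+(q-v)gg^\top}{d},\quad M^{-1}e=\frac{(1-b)g+rf}{d},\quad e^\top M^{-1}e=\frac rd.\tag{8}$$
Let $L''$ be formed like $L'$, but from $L-(s_1-v)ee^\top$. On $e^\perp$, the matrix $R'=\Pi M^{-1}\Pi$ is the inverse of $L''-\phi\Pi P-\psi Q$. We have $L''\le L'$ if $v\le s_1$, and $L''\ge L'$ if $v\ge s_1$.

*Step 2: the tail bound.* First let $s>0$. We may assume $s>t+9$, since $\xi\le s$. Apply Step 1 with $v=0$ to $R_t=(R^{-1}+tI)^{-1}$, which corresponds to $\phi-t,\psi-t$. Its slacks are at least $s-t$, and $r\le\|g\|\le1/u$. Lemma 2.2, applied to $ue^\top R_tQ$, $QR_tQ$, and $QR_t^2Q$, shows that
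$$|b|\le1/8,\qquad q\le u/4,\qquad\|f\|^2\le1+u/4$$
outside an event of probability $C\Gamma_k(t)$. In that case $d\ge1/2$. By (8), $M^{-1}-R_t$ is then bounded above by a symmetric matrix of trace norm at most $9$. So the slacks of $R'$ are at least $s-t-9$, and Lemma 2.1(a) gives $\xi\le t+9$.

Now let $s<0$, return to $R$, and test with $K=\Pi R\Pi$. Here $x^2,y^2\in[1-2\epsilon^2,1]$. A Schur complement minimizes the quadratic form over the eliminated coordinate, so
$$\operatorname{tr}K^\top L'K\le\operatorname{tr}\Pi R(L-e\zeta^\top-\zeta e^\top)R\Pi.$$
Inserting $L=R^{-1}+\phi P+\psi Q$, we obtain
$$\Phi_{L'}(K)\le s(x^2+y^2)+(1-x)^2\operatorname{tr}QR+(1-y)^2\operatorname{tr}PR+(2y-1)r+\phi\|\Pi g\|^2-2g^\top\Pi f.$$
By (7) and $\phi\le\operatorname{tr}QR$, this is at most $2sxy+C\epsilon+2\epsilon\|f\|$. Hence $\xi\le1+2\epsilon\|f\|$ if $k_0$ is large. Since $\|RQ\|_{\mathsf F}=1$ and $t/\epsilon\ge u$, Lemma 2.2 gives the tail bound.

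*Step 3: typical rows.* From now on $v=\pm U$, where $\pm$ is the sign of $s$. Put
$$Y=1+\frac{|b|}{\epsilon}+|q|+\frac{|\,\|f\|^2-1|}{\sqrt\theta}+\frac{f^\top Rf}{\theta},\qquad\chi=2g^\top f+r(\|f\|^2-1).$$
Since $E\|f\|^2=\operatorname{tr}QR^2=1$ and $\operatorname{tr}R^4\le\sqrt2\,\theta$, we have
$$EY^2\le C,\qquad E\chi=0,\qquad|\chi|\le C\epsilon Y.$$
We claim that on the event $\epsilon Y\le\eta$, where $\eta$ is a small absolute constant,
$$\xi\le\pm\frac{\chi}{2d_0}-\frac{U\epsilon^2}{3}+C\epsilon^2Y^2,\qquad d_0:=1+rv\in[0.9,1.1].\tag{9}$$

On this event $|d-d_0|\le C\epsilon Y$. Extend $R'$ by zero and put
$$W=R'-R=(M^{-1}-R)-ee^\top M^{-1}-M^{-1}ee^\top+(r/d)ee^\top.$$
By (8), the trace norm of $W$ is at most $C\epsilon(1+\sqrt\theta\,Y)\le C\epsilon Y$, and
$$\operatorname{tr}W=\frac{2(1-b)g^\top f+r(\|f\|^2-1)+(q-v)\epsilon^2}{d}=\frac{\chi-v\epsilon^2}{d_0}+O(\epsilon^2Y^2).$$
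The slacks of $R'$ are $s_1'=s-\operatorname{tr}QW$ and $s_2'=s-\operatorname{tr}PW$. They have the sign of $s$, and
$$|s|-\sqrt{s_1's_2'}=\pm\tfrac12\operatorname{tr}W+O(\epsilon^2Y^2).\tag{10}$$
For $s>0$, this and Lemma 2.1(a) prove (9).

*Step 4: proof of (9) for $s<0$.* We construct a test matrix for which the square in (5) is small. For symmetric $K$ put
$$\Psi(K)=\|PKQ\|_{\mathsf F}^2+\|PKP\|_{\mathsf F}\|QKQ\|_{\mathsf F}=\tfrac12\|K\|_{\mathsf F}^2-\tfrac12\left(\|PKP\|_{\mathsf F}-\|QKQ\|_{\mathsf F}\right)^2.$$
Lemma 2.1(b) and $\operatorname{tr}(R(P-Q))^2\ge0$ give $\|PRP\|_{\mathsf F}^2=\|QRQ\|_{\mathsf F}^2\in[1/2,1]$. Consequently, for symmetric $V$,
$$|\Psi(R+V)-1-\operatorname{tr}RV|\le\tfrac12\|V\|_{\mathsf F}^2.$$

By (8),
$$\operatorname{tr}RW=\frac{2(1-b)g^\top Rf+rf^\top Rf+(q-v)g^\top Rg}{d}+O(\epsilon^2Y).$$
We have $|g^\top Rf|\le C\epsilon\sqrt{\theta Y}$, $\epsilon^2U\le\epsilon\sqrt\theta$, and $\epsilon\le\theta$. Thus $\beta:=|\operatorname{tr}RW|+\|W\|_{\mathsf F}^2$ satisfies $\beta\le C(\epsilon\sqrt{\theta Y}+\epsilon\theta Y)$, and therefore
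$$\beta/\theta\le C\sqrt\eta,\qquad\beta^2/\theta\le C\epsilon^2Y^2.\tag{11}$$

Let $F=\Pi R^2\Pi$. Then $\|F\|_{\mathsf F}^2\le2\theta$ and $\operatorname{tr}RF\ge\theta-3\epsilon^2\ge\theta/2$. It follows that
$$|\Psi(R'+\tau F)-1-\tau\operatorname{tr}RF|\le\beta+2\tau^2\theta.$$
For small $\eta$, the intermediate value theorem provides $\tau$ with $|\tau|\le4\beta/\theta$ such that $K_0=R'+\tau F$ satisfies $\Psi(K_0)=1$.

Define $x,y>0$ by $x^2=\|PK_0P\|_{\mathsf F}$ and $y^2=\|QK_0Q\|_{\mathsf F}$. These two numbers lie in $[1/2,2]$, because $\|K_0-R\|_{\mathsf F}\le C\sqrt\eta$. The equation $\Psi(K_0)=1$ says precisely that $K=K_0(yP+xQ)$ has $\|PK\|_{\mathsf F}=x$ and $\|QK\|_{\mathsf F}=y$. Applying (5) to $L''\ge L'$ and using $s_1',s_2'<0$, we get
$$s(L')\le-\sqrt{s_1's_2'}+C\tau^2\operatorname{tr}F(R')^{-1}F.$$
As $(R')^{-1}$ is the Schur complement of $M>0$,
$$\operatorname{tr}F(R')^{-1}F\le\operatorname{tr}R^2MR^2=\theta-2f^\top R^2g+(\operatorname{tr}QR-U)\|Rg\|^2\le C\theta.$$
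Here we used (7) and $|f^\top R^2g|\le C\epsilon\sqrt{\theta Y}\le C\theta\sqrt{\epsilon Y}$. Together with (10) and (11), this proves (9).

*Step 5: the exponential bound.* On $\{\epsilon Y\le\eta\}$, the right side of (9) is bounded, and its square is at most $C\epsilon^2Y^2$. Hence
$$e^{\min(\xi,10)}\le1\pm\frac{\chi}{2d_0}-\frac{U\epsilon^2}{3}+C\epsilon^2Y^2.$$
After enlarging $C$, this also holds on $\{\epsilon Y>\eta\}$, where the last term dominates both $e^{10}$ and the other terms. Take expectations and choose $U\ge3C\,EY^2$. □

**Proposition 2.4** *Let $Z$ be $m\times n$. There is a nonincreasing function $\pi$, independent of $L$, with*
$$\int_0^\infty h\,\pi(h)\,dh\le C\nu_6,\qquad\int_0^\infty h^3\pi(h)\,dh\le C(N\nu_6+\nu_8),$$
*such that, for $h>0$,*
$$s(L)\ge h\ \Longrightarrow\ \mathbb P(L-\widehat Z\not>0)\le\pi(h),\qquad s(L)\le-h\ \Longrightarrow\ \mathbb P(L-\widehat Z>0)\le\pi(h).$$

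*Proof.* Apply Lemma 2.3 repeatedly, always in the larger block, and so reveal one row or one column of $Z$ at a time. The choice depends only on entries already revealed, so the remaining entries stay i.i.d. Passing to Schur complements does not change whether $L-\widehat Z$ is positive definite.

Stop as soon as both blocks have size less than $k_0$, or $s$ changes sign, or $|s|<U$, or $s=-\infty$. If $s=-\infty$, positive definiteness is impossible.

Suppose we stop with small blocks, a finite $s$, and unrevealed part $Z_0$. Rescale as in Lemma 2.1(b). If $s>\|Z_0\|$, the current matrix satisfies $L>sI$, so $L-\widehat Z_0>0$. Conversely, if $L-\widehat Z_0>0$, then
$$0<\operatorname{tr}R(L-\widehat Z_0)R\le2s+4\sqrt{k_0}+2\|Z_0\|.$$
Thus each of the two events in the statement implies
$$\sum_j\xi_j\ge h-h_0-\|Z_0\|,\qquad h_0:=U+2\sqrt{k_0},$$
where $Z_0=0$ if we stopped with a large block.

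By Lemma 2.3 and the supermartingale property, $\mathbb P(\sum\min(\xi_j,10)\ge t)\le e^{-t}$. The size $k_j$ of the larger block at step $j$ is deterministic and takes each value at most twice. The conditional tail bounds of Lemma 2.3 therefore show that $\sum(\xi_j-10)_+$ is stochastically dominated by a sum $T$ of independent nonnegative variables with tails $\min(1,C\Gamma_{k_j}(1+t))$. Rosenthal's inequality, (6), and $\nu_5^2\le\kappa\nu_6$, $\nu_6^2\le\kappa\nu_8$ give
$$ET^2\le C\nu_6,\qquad ET^4\le C(N\nu_6+\nu_8).$$
Finally, $\|Z_0\|$ is dominated by the Frobenius norm $T_0$ of a $k_0\times k_0$ matrix of copies of $z$. Put $\pi(h)=1$ for $h\le h_0$. For $h=h_0+3t$ with $t>0$, put $\pi(h)=\min\{1,e^{-t}+\mathbb P(T\ge t)+\mathbb P(T_0\ge t)\}$. □

We now drop the boundedness of $z$ and turn to arbitrary weights. Put
$$v_N=\min\Big\{1+E\max_{i,j}z_{ij}^2,\ (\log N)^4\inf_{w\ge2\kappa}\big(w+NE[z^4;\,z^2>w]\big)\Big\}.$$

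**Proposition 2.5** *Let $z$ be symmetric and $X=Z\circ S$ with $\sigma_{ij}\le1$. Let $H$ be a deterministic symmetric matrix of order between $N$ and $2N$, and pad $\widehat X$ with zeros to the same order. Then $\operatorname{Var}\lambda_{\max}(H+\widehat X)\le Cv_N$.*

*Proof.* The largest eigenvalue is a convex function of $Z$, and it is 1-Lipschitz in the Frobenius norm. The Efron–Stein inequality [6] bounds its variance by $E\sum(1+z_{ij}^2)(\partial_{ij}\lambda_{\max})^2\le1+E\max z_{ij}^2$.

For the second bound fix $w\ge2\kappa$, and put $V=w+NE[z^4;z^2>w]$ and $\delta=1/(100\log N)$. Form $Z'$ by replacing each entry with $z_{ij}^2>w$ by a fresh copy of $z$ conditioned on $z^2\le w$. Let $Z''$ consist of the replaced entries, with zeros elsewhere. Then $X'=Z'\circ S$ and $X''=Z''\circ S$ are independent.

The matrix $X'+X''-X$ has independent symmetric entries bounded by $\sqrt w$, and their variances sum to at most $V$ in each row and column. By the matrix Bernstein inequality, its norm has second moment at most $CV/\delta^2$. So it suffices to study $\lambda''=\lambda_{\max}(H+\widehat X'+\widehat X'')$.

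Let $\lambda'=\lambda_{\max}(H+\widehat X')$, with unit eigenvector $\mathbf u$ and median $\mu_0$. We have $\lambda''\ge\lambda'+\mathbf u^\top\widehat X''\mathbf u$, and the last term has second moment at most $1$. Talagrand's inequality then gives $E(\mu_0-\lambda'')_+^2\le Cw$.

For the upper tail let $h\ge\sqrt V/\delta$. On the event $\mathcal E=\{\lambda'\le\mu_0+h\}$, put $R=((\mu_0+2h)I-H-\widehat X')^{-1}$, so that $0<R\le I/h$. Label the entries of $X'$ and $S$ by their positions $(i,j)$ in $\widehat X'$. Resample one entry of $X'$, let $\alpha$ be the change, and let $\widetilde R$ be the new resolvent. Since $|\alpha|\le h/10$, we have $R/2\le\widetilde R\le2R$ on $\mathcal E$. The resolvent identity
$$\widetilde R_{ij}-R_{ij}=\alpha(\widetilde R_{ii}R_{jj}+\widetilde R_{ij}R_{ij})$$
then yields
$$\alpha^2R_{ii}R_{jj}^2\le C\left(R_{ij}^2/R_{ii}+\widetilde R_{ij}^2/\widetilde R_{ii}\right).$$
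Now $E(\alpha^2\mid X')\ge\sigma_{ij}^2/2$, and the resampled matrix has the law of $X'$. Moreover $\sum_jR_{ij}^2/R_{ii}\le2/h$ whenever $0<R\le2I/h$. Hence $E\,1_{\mathcal E}\sum_j\sigma_{ij}^2R_{ii}R_{jj}^2\le C/h$ for every $i$. Summing over $i$ and using the inequality between the arithmetic and geometric means, we get
$$E\,1_{\mathcal E}\sum_{i,j}\sigma_{ij}^2(R_{ii}R_{jj})^{3/2}\le CN/h.\tag{12}$$

On $\mathcal E$, we have $\lambda''<\mu_0+2h$ as soon as $\|R^{1/2}\widehat X''R^{1/2}\|<1$. Call an entry of $X''$ exceptional if $|x''_{ij}|\sqrt{R_{ii}R_{jj}}>\delta$. This forces $|z_{ij}|>\delta h$. By Markov's inequality, independence, and (12), the probability that $\mathcal E$ holds and some entry is exceptional is at most
$$\frac{CN}{\delta^3h}\,E[|z|^3;\ z^2>w,\ |z|>\delta h].$$
Given $X'$, the other entries contribute independent centered summands of norm at most $2\delta$ to $R^{1/2}\widehat X''R^{1/2}$. Their variance parameter is at most $V/h^2\le\delta^2$. So their sum has norm at least $1$ with probability at most $N^{-10}$.

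We integrate these two bounds against $h\,dh$ for $h\le N^3$. For $h>N^3$ we use $\mathbb P(\|X''\|_{\mathsf F}\ge h)\le\kappa N^4/h^4$ instead. Talagrand's inequality controls the complement of $\mathcal E$. Altogether, $E(\lambda''-\mu_0)_+^2\le CV/\delta^4$. □

We also need some properties of $\Lambda$. Let $\Lambda_*(a,\sigma)=\Lambda(A_0,I,\sigma I)$, where all $\min(m,n)$ singular values of $A_0$ equal $a$.

**Lemma 2.6** *The number $\Lambda$ is nondecreasing and right-continuous in $(D_1,D_2)$. If $\|A\|=a$ and $\|D_1\|\|D_2\|=\sigma>0$, then*
$$\Lambda(A,D_1,D_2)\le\Lambda_*(a,\sigma)\le2N\sigma^2+3a^2.$$
*For $m\ge n$, the number $\Lambda_*$ is given by (4).*

*Proof.* Feasibility is an open condition, and it persists when $D_1,D_2$ decrease. This gives the first assertion. For $\beta>0$ we have
$$\Lambda(A,\beta D_1,D_2/\beta)=\Lambda,\qquad\Lambda(\beta A,D_1,\beta D_2)=\beta^2\Lambda.\tag{13}$$
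So it remains to treat $D_1=I$, $D_2=I$. Writing $\phi=t/(1+t)$ with $t>0$, we find
$$G_{22}=((\mu-\psi)I-tA^\top A)^{-1},\qquad G_{11}=(1+t)I+(1+t)^2AG_{22}A^\top.$$
Both traces increase with the singular values of $A$, whence $\Lambda\le\Lambda_*$.

Put $\gamma=\mu-\psi-ta^2$. Then $\mu$ is feasible for $A_0$ provided that, for some $t$ and $\gamma$,
$$\gamma>n(1+t)/t,\qquad\mu>\gamma+ta^2+(1+t)m+(1+t)^2a^2n/\gamma.$$
For $m\ge n$ this condition is also necessary. The last expression increases with $t$, so its infimum is approached at $\gamma=n(1+t)/t$. This gives (4) for $m\ge n$, and the right side of (4) as an upper bound in general. Taking $t=1$ finishes the proof. □

## 3 The Error in Covariance Matrices

We begin with weights of rank one. These include the case $X=ZD$ of [5].

**Theorem 3.1** *Let $X=D_1ZD_2$ and $\sigma=\|D_1\|\|D_2\|$. Then, for all $m,n,A$,*
$$E\left(\|\Delta\|-\frac{\Lambda(A,D_1,D_2)}{m}\right)^2\le C\,\frac{N\sigma^2(\|A\|^2+N\sigma^2)}{m^2}\,E\left[z^4\min\left(1,\frac{z^2}{N}\right)\right].$$
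*In particular, $|E\|\Delta\|-\Lambda/m|\le C\sqrt{B\omega}$ and $\operatorname{Var}\|\Delta\|\le CB\omega$.*

*Proof.* By Lemma 2.6 and (13), we may assume that $D_1,D_2$ are invertible and of norm $1$. Put $a=\|A\|$ and $\lambda(X)=\lambda_{\max}(m\Delta)$. Since $-\Delta(X)\le\Delta(-X)$,
$$\lambda(X)\le m\|\Delta\|\le\max(\lambda(X),\lambda(-X)).\tag{14}$$
The variable $-z$ satisfies our hypotheses with the same $\omega$, so it suffices to estimate $E(\lambda(X)-\Lambda)^2$. Put $\rho_0=\sqrt{a^2+\Lambda}$ and
$$\rho=\sqrt{a^2+\lambda(X)}=\left\|\begin{pmatrix}A+X\\(a^2I-A^\top A)^{1/2}\end{pmatrix}\right\|.\tag{15}$$

Suppose first that $z$ is bounded. With $\mathcal D=\operatorname{diag}(D_1,D_2)$ and $u>0$, let
$$L(u)=\mathcal D^{-1}\begin{pmatrix}uI&-A\\-A^\top&uI-(a^2I-A^\top A)/u\end{pmatrix}\mathcal D^{-1}.$$
Then $L(u)-\widehat Z>0$ if and only if $\rho<u$. Rescale by $u^{-1/2}P+u^{1/2}Q$ and apply Lemma 2.1 with $R=\mathcal DG\mathcal D$. This shows that $s(L(u))>0$ if and only if $u^2-a^2$ is feasible, that is, if and only if $u>\rho_0$.

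Moreover $L(u+h)\ge L(u)+hI$. Hence $s(L(\rho_0+h))\ge h$ for $h>0$, and $s(L(\rho_0-h))\le-h$ for $0<h<\rho_0$. Proposition 2.4 gives
$$E(\rho-\rho_0)^2\le C\nu_6,\qquad E(\rho-\rho_0)^4\le C(N\nu_6+\nu_8).\tag{16}$$

For general $z$, let $\tilde z$ be the variable $z1_{\{z^2\le4\kappa N\}}$, centered and normalized. The discarded part has fourth moment at most $\omega$ and second moment at most $\omega/(4\kappa N)$. The variance before normalization therefore lies in $[1-1/(2N),1]$. Also $N\omega\ge\frac12E[z^4;z^2\ge\frac12]\ge\frac38$. It follows that
$$E\tilde z^4\le C,\quad E\tilde z^6\le CN\omega,\quad E\tilde z^8\le CN^2\omega,\quad E(z-\tilde z)^2\le C\omega/N,\quad E(z-\tilde z)^4\le C\omega.$$
Thus $E\|Z-\widetilde Z\|_{\mathsf F}^2\le CN\omega$ and $E\|Z-\widetilde Z\|_{\mathsf F}^4\le CN^2\omega$. By (15), $\rho$ is 1-Lipschitz in $Z$. Applying (16) to $\tilde z$, we obtain
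$$E(\rho-\rho_0)^2\le CN\omega,\qquad E(\rho-\rho_0)^4\le CN^2\omega.$$
Finally, $\lambda(X)-\Lambda=2\rho_0(\rho-\rho_0)+(\rho-\rho_0)^2$, and $\rho_0^2\le4a^2+2N$ by Lemma 2.6. Therefore $E(\lambda(X)-\Lambda)^2\le C(a^2+N)N\omega$. □

For arbitrary weights, the following theorem takes the place of (1) and (2).

**Theorem 3.2** *Let $X=Z\circ S$, and suppose $\sigma_{ij}\le(D_1)_{ii}(D_2)_{jj}$ for all $i,j$. Put $\sigma=\|D_1\|\|D_2\|$; one may always take $\sigma=\max\sigma_{ij}$. Then, for all $m,n,A$,*
$$E\left(\|\Delta\|-\frac{\Lambda(A,D_1,D_2)}{m}\right)_+^2\le CB\omega,\qquad E\|\Delta\|\le\frac{\Lambda_*(\|A\|,\sigma)}{m}+C\sqrt{B\omega}.\tag{17}$$
*If $z$ is symmetric, then also*
$$\operatorname{Var}\|\Delta\|\le CB\left(\omega+\frac{v_N}{N}\right).\tag{18}$$
*For a fixed law of $z$, the last factor is $o(1)$ as $N\to\infty$. It is $O(N^{2/(p-2)-1}\log^4N)$ if $E|z|^p<\infty$ for some $p>4$.*

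*Proof.* We may assume $\sigma=1$. The function $X\mapsto(\lambda(X)-\Lambda)_+^2$ is convex. Its expectation is convex in each $\sigma_{ij}$ and, by Jensen's inequality, minimal at $\sigma_{ij}=0$. So it is nondecreasing in $\sigma_{ij}\ge0$. Now (17) follows from the proof of Theorem 3.1, (14), and Lemma 2.6.

By (15), $\rho=\lambda_{\max}(H+\widehat X)$ for a deterministic symmetric $H$ of order $m+2n$. Proposition 2.5 gives $\operatorname{Var}\rho\le Cv_N$.

Put $\bar\rho=E\rho$ and $J=(\|X\|^2-2N)_+$. Inequality (17) with $A=0$ gives $EJ^2\le CN^2\omega$. Since $|\rho-a|\le\|X\|$, we have $\bar\rho\le a+C\sqrt N$ and $(\rho-\bar\rho)^2\le CN+2J$. Hence
$$E(\rho-\bar\rho)^4\le CN\operatorname{Var}\rho+CN^2\omega,$$
and consequently
$$E(\rho^2-\bar\rho^2)^2\le C(a^2+N)(v_N+N\omega).$$
As $\lambda(X)$ and $\lambda(-X)$ have the same law, (14) yields (18).

For the last assertions, note that $\omega\to0$ by dominated convergence and that $E\max z_{ij}^4=o(N^2)$ by uniform integrability. If $p>4$, take $w$ of order $N^{2/(p-2)}$ in the definition of $v_N$, and use $N\omega\le\kappa w+NE[z^4;z^2>w]$. □

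The leading term in (17) cannot be lowered, because by Theorem 3.1 it is attained, up to $C\sqrt{B\omega}$, for $A=A_0$ and $X=\sigma Z$. It remains to show that the rates are optimal.

**Proposition 3.3** *Let $m=n\to\infty$, and let $c>0$ denote constants depending on the law of $z$. In the following examples $\sigma=1$ and $\|A\|\le\sqrt n$.*

(a) *For every law of $z$, there are $A$ and $S$ of rank one with $\operatorname{Var}\|\Delta\|\ge c/n$.*

(b) *If $A=0$ and $X=Z$, then $\operatorname{Var}\|\Delta\|\ge c\min\{1,n^2\,\mathbb P(z^2>6n)\}$. Thus the rate $1/n$ requires $\mathbb P(|z|>t)=O(t^{-6})$. If $\mathbb P(|z|>t)\asymp t^{-p}$ with $4<p<6$, then $\operatorname{Var}\|\Delta\|\asymp\omega\asymp n^{2-p/2}$.*

(c) *If $z$ is symmetric and $\mathbb P(|z|>t)\asymp t^{-p}$ with $p>4$, then for even $n$ there are $A$ and $S$ with $\operatorname{Var}\|\Delta\|\ge c\,n^{2/(p-2)-1}(\log n)^{2-p}$.*

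*Proof.* (a) Take $A=\sqrt n\,e_1e_1^\top$, $D_1=I$, and $D_2=e_1e_1^\top$. Then $n\|\Delta\|=|2\sqrt n\,z_{11}+\sum_iz_{i1}^2|$. So $\sqrt n(\|\Delta\|-1)$ converges in law to $2z+\sqrt{\kappa-1}\,g$, with $g$ standard normal and independent of $z$. Fatou's lemma gives $\liminf n\operatorname{Var}\|\Delta\|\ge4$.

For (b) and (c) we use the inequality $\operatorname{Var}Y\ge(\beta-\alpha)^2\,\mathbb P(Y\le\alpha)\,\mathbb P(Y\ge\beta)$ for $\alpha<\beta$.

(b) Here $\Lambda/m=4$, so Theorem 3.1 gives $\mathbb P(\|\Delta\|\le5)\ge1/2$ for large $n$. On the other hand, $\|\Delta\|\ge\max z_{ij}^2/n$. This proves the lower bound. The matching upper bound for $4<p<6$ is Theorem 3.1.

(c) Let $k=\lceil n^{2/(p-2)}\rceil$, $A=\sqrt n\,I$, and $S=\begin{pmatrix}0&S_0\\0&0\end{pmatrix}$. Here $S_0$ is a zero-one matrix of order $n/2$ with $k$ ones in each row and column. The number of random entries is of order $k^{p/2}$. Hence, with probability at least $3/4$, all of them are $O(\sqrt k)$.

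By the matrix Bernstein inequality, applied to the truncated entries, there is $h\asymp\sqrt k\log n$ with $\mathbb P(\|X\|\le h)\ge1/2$. On this event $\|\Delta\|\le3h/\sqrt n$ for large $n$. But
$$\|\Delta\|\ge\lambda_{\max}(X+X^\top)/\sqrt n\ge\max|x_{ij}|/\sqrt n,$$
and this exceeds $4h/\sqrt n$ with probability at least $c(\log n)^{-p}$. □

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel: Matrix concentration inequalities and free probability. *Invent. Math.* **234** (2023).

[2] A. S. Bandeira, G. Cipolloni, D. Schröder, and R. van Handel: Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

[3] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang: Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

[4] J. Batson, D. A. Spielman, and N. Srivastava: Twice-Ramanujan sparsifiers. *SIAM J. Comput.* **41** (2012).

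[5] A. Böttcher and D. Wenzel: Rigorous stochastic bounds for the error in large covariance matrices.

[6] S. Boucheron, G. Lugosi, and P. Massart: *Concentration Inequalities.* Oxford University Press, Oxford 2013.

[7] T. Brailovskaya and R. van Handel: Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34** (2024).

[8] D. Chafaï and K. Tikhomirov: On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. arXiv:1509.02231.

[9] B. Collins and Y. Yamagishi: A Sudakov–Fernique proof of Lehner-type edge bounds for matrix-valued GUE sums. arXiv:2606.21137.

[10] X. Ding and F. Yang: Edge statistics of large dimensional deformed rectangular matrices. arXiv:2009.00389.

[11] F. Lehner: Computing norms of free operators with matrix coefficients. *Amer. J. Math.* **121** (1999).

[12] E. Parmaksiz and R. van Handel: Computing extreme singular values of free operators. arXiv:2510.23987.

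[13] N. Srivastava and R. Vershynin: Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.* **41** (2013).

[14] J. A. Tropp: User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** (2012).

[15] J. A. Tropp: Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

[16] Z. Zhang and G. Pan: Tracy-Widom law for the extreme eigenvalues of large signal-plus-noise matrices. arXiv:2009.12031.
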